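# Solving Infinite-horizon Risk-sensitive Markov Decision Processes in $O(\sqrt{\log(1/\epsilon)})$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Markov decision processes (MDPs) with exponential utility are solved by truncating the horizon, and the available stopping conditions call for $\Theta(\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$. We show that $O(\sqrt{\log(1/\epsilon)})$ iterations suffice for every finite model, with no mixing or uniqueness assumption. For rational data, the constant is explicit and polynomial in the input length and the effective horizon. The total operation count has the same order in $\epsilon$, up to factors of $\log\log(1/\epsilon)$. The main tool is a separation bound: if the costs of two actions first differ in their $k$th moment, the difference is at least $e^{-O(k)}$. We also obtain a smaller linear program (LP) and a policy iteration method that finds a nearly earliest stationary tail. An example shows that no sublogarithmic bound can be independent of the data.

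## 1 Introduction

An MDP describes a controller who pays a cost in each period and influences a random state. A controller who cares about the variability of the total cost can minimize an expected utility of that cost. The result is a risk-sensitive MDP (RMDP). We consider exponential utility with a risk parameter $\gamma\neq0$, a discount factor $\beta$, and finitely many states and actions.

This utility was brought to MDPs by Howard and Matheson [7]. The discounted theory was developed by Jaquette [9], Chung and Sobel [4], Di Masi and Stettner [5], and Bäuerle and Rieder [2]. Its Bellman equation links the parameter $\gamma$ to $\gamma\beta$, so a single problem involves infinitely many risk levels.

Zhang, Sinha, Hemmati, and Schaefer [18] replace the costs after period $N$ by their maximum. They prove an error bound of order $\beta^N$ and derive value iteration, LP, and policy iteration methods with $N=\Theta(\log(1/\epsilon))$. Approximation by ultimately stationary policies was also studied by Kumar M et al. [11]. The best rate we know of is due to Hau, Petrik, and Ghavamzadeh [6], whose risk-neutral tail gives an error of order $\beta^{2N}$. Moghimi, Coache, and Ku [12] extend that bound to general discounting. A risk-neutral tail halves $N$ but leaves its order unchanged.

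A separate line of work concerns the exact tail. Jaquette [8] constructed stationary policies that optimize successive moments, and showed in [9] that some optimal policy is ultimately stationary. Bäuerle, Pitera, and Stettner [1] recently gave a new, detailed proof of the latter result. Their threshold for stationarity comes from the isolation of zeros of analytic functions, and we know of no polynomial bound on the time at which it is reached. The difficulty is that two actions can tie in many moments and then differ very slightly.

In this paper, we bound how slight that difference can be. This leads to a faster algorithm without any bound on the number of tied moments.

**Contributions:**

- We reduce the stopping time of [18, Theorems 2 and 3] and [6] from $\Theta(\log(1/\epsilon))$ to $O(\sqrt{\log(1/\epsilon)})$ (Theorem 1). For a fixed rational model, the bit complexity is $\tilde O(\log^{3/2}(1/\epsilon))$, whereas the earlier truncations perform $\Theta(\log(1/\epsilon))$ updates on numbers with $\Theta(\log(1/\epsilon))$ bits. The LP shrinks accordingly (Corollary 1).
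- We prove that the dependence of the constant on the data cannot be removed. Among bounds that ignore the precision of the data, the rate of [6] is best possible (Theorem 2).
- For arbitrary real data, we compute a policy that becomes stationary no later than the first period from which any stationary rule is near-optimal, at a slightly smaller tolerance. Apart from one pass over the preceding periods, the work is $\tilde O(\sqrt{\log(1/\epsilon)})$, uniformly in the costs and transition probabilities (Theorem 3).

## 2 Infinite-horizon RMDPs

This section fixes the model and records two consequences of its Bellman equations.

**Table 1: Table of Notation**

| Symbol | Description |
|---|---|
| $n$, $m$ | Numbers of states and of state-action pairs |
| $H$ | Effective horizon $1/(1-\beta)$ |
| $s$ | Sign of $\gamma$ |
| $g_t$ | Risk level $\lvert\gamma\rvert\beta^t$ in period $t$ |
| $N_0$ | First $t\ge0$ with $g_t\le1$ |
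| $p$ | Precision $\ln(15H/\epsilon)$ |
| $Q$, $\Lambda$ | Common denominator of rational data, and $(n+4)^3\ln Q$ |

### 2.1 Problem Definition

Let $\mathcal S$ and $\mathcal A$ be the state and action sets, $P^a(x,y)$ the transition probabilities, $c(x,a)\geq0$ the costs, and $\beta\in(0,1)$. Dividing the costs by a positive constant and multiplying $\gamma$ by it does not change the problem. We therefore assume $c\le1-\beta$, so that $Z=\sum_{t\ge0}\beta^tc(x_t,a_t)$ lies in $[0,1]$. Note that $N_0\le\lceil H\ln\max\{1,|\gamma|\}\rceil$.

A policy $\pi$ is a sequence of decision rules $\pi_t:\mathcal S\to\mathcal A$. We identify a rule $d$ with the stationary policy that repeats it. For $g>0$, define vectors in $\mathbb R^{\mathcal S}$ by
$$V^\pi(g)(x)=s\,\mathbb E^\pi_x\big[e^{sgZ}\big],\qquad V^*(g)=\inf_\pi V^\pi(g).$$
Vector inequalities are componentwise, scalars are identified with constant vectors, and $\|\cdot\|$ is the maximum norm.

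For $\epsilon\in(0,1)$, an **$\epsilon$-solution** is a vector $v$ and a policy $\pi$ with
$$V^*(g_0)\le V^\pi(g_0)\le v\le V^*(g_0)+\epsilon|V^*(g_0)|.$$
The absolute guarantee of [18] follows by using the tolerance $\epsilon e^{-\max\{\gamma,0\}}$.

The data are *rational with denominator $Q$* if $Q\ge2$ is an integer and all of $Q\beta$, $Qc(x,a)$, and $QP^a(x,y)$ are integers. The parameter $\gamma$ may be any nonzero real number. An *operation* is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\ln$ on reals. The notation $\tilde O$ hides powers of $\ln(Hp)$.

### 2.2 Bellman Equations

Put
$$T^a_gf(x)=e^{sgc(x,a)}\sum_yP^a(x,y)f(y),\qquad T_gf(x)=\min_aT^a_gf(x),$$
and let $T^d_g$ use action $d(x)$ in state $x$. The Bellman equations [5; 18, Theorem 1] state that
$$V^*(g)=T_gV^*(\beta g),\qquad V^d(g)=T^d_gV^d(\beta g).$$
These operators are monotone, positively homogeneous, and $e^{g(1-\beta)}$-Lipschitz. Hence, for $g\le1$, every composition $T_gT_{\beta g}\cdots T_{\beta^jg}$ is $e$-Lipschitz, and the same holds with $T^d$ in place of $T$.

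The *residual* of action $a$ against rule $d$ is
$$R^d_{x,a}(g)=T^a_gV^d(\beta g)(x)-V^d(g)(x).$$
The $k$th Taylor coefficient of $V^d(g)(x)$ is $s^{k+1}\mathbb E^d_x[Z^k]/k!$. That of $R^d_{x,a}$ is, up to sign, a difference of two such moments divided by $k!$. Both are at most $1/k!$ in absolute value. Thus, for $g\le1$ and $k\ge1$, truncating either series after degree $k$ causes an error of at most
$$\sum_{j>k}g^j/j!\le g^{k+1}.\tag{1}$$
For $g\le 1$ we also have $|R^d_{x,a}(g)|\le2g$, $\|V^d(g)-V^*(g)\|\le2g$, and $|V^*(g)|\ge1/e$.

The first lemma is a quantitative form of the one-step deviation test in [1, Section 4]. The second follows the argument of [18, Theorem 3]. All omitted proofs appear in the appendices.

**Lemma 1.** *Let $g\le1$ and $\rho_j\ge0$. If $R^d_{x,a}(\beta^jg)\ge-\rho_j$ for all $x,a$ and $j\ge0$, then $V^d(g)\le V^*(g)+e\sum_j\rho_j$.*

**Lemma 2.** *Let $N\ge N_0$ and $V^d(g_N)\le v_N\le V^*(g_N)+\epsilon/3$. For $t<N$, let $v_t=T_{g_t}v_{t+1}$ and let $\pi_t$ attain the minimum. For $t\ge N$, let $\pi_t=d$. Then $(v_0,\pi)$ is an $\epsilon$-solution.*

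## 3 Value Iteration for RMDPs

We start value iteration from a polynomial of degree $K$ in the risk level. At level $g_N$, its truncation error is of order $\beta^{N(K+1)}$, which suggests taking both $N$ and $K$ of order $\sqrt p$. This balance is familiar from argument reduction for elementary functions [3]. The issue here is that $V^*$ need not be analytic on $[0,g_N]$, because the optimal action may change in that interval.

The coefficients come from Jaquette's successive optimization of moments [8]. Set $w_0=s$ and $\mathcal A_0(x)=\mathcal A$. At stage $k\ge1$, compute
$$b_k(x,a)=\sum_{j=0}^{k-1}\frac{(sc(x,a))^{k-j}}{(k-j)!}\,\beta^j\sum_yP^a(x,y)w_j(y),\tag{2}$$
and solve the risk-neutral MDP with discount factor $\beta^k$ given by
$$w_k(x)=\min_{a\in\mathcal A_{k-1}(x)}\Big\{b_k(x,a)+\beta^k\sum_yP^a(x,y)w_k(y)\Big\}.\tag{3}$$
Let $\mathcal A_k(x)$ be the set of minimizers. The *gap* of an action removed at stage $k$ is the amount by which it exceeds the minimum in (3).

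Let $\delta_K$ be the minimum of $1$ and all gaps from stages $k<K$. At most $m$ actions are ever removed, so $\delta_\infty=\inf_K\delta_K$ is positive. The initial function is
$$u_K(g)=\sum_{k=0}^Kw_kg^k+g^{K+1}.$$

**Algorithm 1** Value Iteration with a Moment Tail

Input: $\epsilon\in(0,1)$

1. Solve (2)–(3) for $k=1,\dots,\lceil\sqrt p\,\rceil$.
2. Choose $K$ and $N=N_\epsilon$ by (4), and a rule $d$ with $d(x)\in\mathcal A_K(x)$.
3. Set $v_N=u_K(g_N)$.
4. For $t=N-1,\dots,0$, compute $v_t=T_{g_t}v_{t+1}$ and a minimizing rule $\pi_t$.

Output: $v_0$ and $(\pi_0,\dots,\pi_{N-1},d,d,\dots)$

### 3.1 Stopping Condition

Define
$$\bar g=\max_{1\le k\le\lceil\sqrt p\rceil}\min\big\{\delta_k,\;e^{-p/(k+1)}\big\},\qquad N_\epsilon=\min\{t\ge0:g_t\le\bar g\},\tag{4}$$
and let $K$ attain the maximum. All these quantities are known after Line 1. The choice $k=1$ corresponds to the risk-neutral tail of [6].

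### 3.2 Convergence Analysis

**Lemma 3.** *Let $K\ge1$, $d(x)\in\mathcal A_K(x)$ for all $x$, and $0<g\le\delta_K$. Then*
$$V^d(g)\le u_K(g)\le V^*(g)+5Hg^{K+1}.$$
*If $a$ is removed at state $x$ in stage $k\le K$, then $R^d_{x,a}$ vanishes to order exactly $k$ at zero, and its leading coefficient is the gap of $a$.*

The next lemma is the central estimate.

**Lemma 4.** *Suppose the data are rational with denominator $Q$, and let $\Lambda=(n+4)^3\ln Q$. For any $d,x,a$, if $R^d_{x,a}(g)=r_kg^k+O(g^{k+1})$ with $r_k\ne0$, then $|r_k|\ge e^{-\Lambda k}$.*

Clearing denominators in (3) gives only $|r_k|\ge e^{-O(k^2)}$, since each stage contributes a new determinant. That estimate would yield the exponent $2/3$ in place of $1/2$ below. The proof of Lemma 4 uses the vanishing of the lower coefficients to recover $r_k$ from just $2n$ periods.

**Theorem 1.** *Algorithm 1 returns an $\epsilon$-solution whose policy is stationary from period $N_\epsilon$. It uses $O(mnN_\epsilon)+\tilde O(m^2n^2H\sqrt p)$ operations. Moreover:*

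*(a) For rational data with denominator $Q$,*
$$N_\epsilon\le N_0+\Big\lceil H\sqrt{(n+4)^3\,\ln Q\,\ln(15H/\epsilon)}\,\Big\rceil.$$

*(b) For arbitrary real data,*
$$N_\epsilon\le N_0+\Big\lceil H\min\big\{p/2,\ \max\{\ln(1/\delta_\infty),\sqrt p\}\big\}\Big\rceil.$$
*In particular, $N_\epsilon=O(\sqrt{\ln(1/\epsilon)})$ as $\epsilon\downarrow0$ for every fixed RMDP.*

*(c) For a fixed RMDP with rational data and rational $\gamma$, an $\epsilon$-solution can be computed with $\tilde O(p^{3/2})$ bit operations.*

*Proof.* Let $N=N_\epsilon$. By (4), we have $g_N\le\delta_K\le1$ and $5Hg_N^{K+1}\le5He^{-p}=\epsilon/3$. Lemmas 3 and 2 show that the output is an $\epsilon$-solution.

Since $g_{N_0+j}\le e^{-j/H}$, every $1\le k\le\lceil\sqrt p\rceil$ satisfies
$$N_\epsilon\le N_0+\Big\lceil H\max\Big\{\ln\frac1{\delta_k},\ \frac p{k+1}\Big\}\Big\rceil.\tag{5}$$
The choices $k=1$, for which $\delta_1=1$, and $k=\lceil\sqrt p\rceil$ give (b).

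For rational data, Lemmas 3 and 4 give $\ln(1/\delta_k)\le\Lambda(k-1)$. Take $k=\lceil\sqrt{p/\Lambda}\,\rceil$, which is allowed because $\Lambda\ge1$. Both terms of the maximum in (5) are then at most $\sqrt{\Lambda p}$. This proves (a).

The operation count and (c) are proved in Appendix B.3. □

The factor $\ln Q$ in (a) cannot be dropped.

**Theorem 2.** *Fix $\gamma\neq0$ and a rational $\beta\in(0,1)$. There is a constant $C$ with the following property. For every sufficiently small $\epsilon$, some rational RMDP with two states, two actions, and $\ln Q\le C\ln(1/\epsilon)$ has no $\epsilon$-solution that is stationary from a period $N\le\frac12\log_{1/\beta}(1/\epsilon)-C$.*

**Remark 1.** On these instances, Theorem 1(a) is tight up to a constant factor. Theorem 2 lets the instance vary with $\epsilon$, and we do not claim that $\sqrt p$ operations are necessary for a fixed instance. The a priori bound (a) improves on $Hp/2$ once $p>4\Lambda$. The algorithm itself uses the computed gaps, so it can benefit much earlier.

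## 4 LP for RMDPs

The same terminal function can be placed in a finite-horizon LP of the type used in [10, 18]. With $K$ and $N=N_\epsilon$ from (4), consider
$$\begin{aligned}\max\ \ &\sum_{t<N}\sum_xh_t(x)\\ \text{s.t.}\ \ &h_N=u_K(g_N),\\&h_t(x)\le T^a_{g_t}h_{t+1}(x),\qquad x\in\mathcal S,\ a\in\mathcal A,\ 0\le t<N.\end{aligned}\tag{6}$$

**Corollary 1.** *The unique optimum of (6) is the sequence $(v_t)$ of Algorithm 1. Thus $h_0$, together with any policy that uses binding actions before period $N$ and $d$ afterwards, is an $\epsilon$-solution.*

*Proof.* The sequence $(v_t)$ is feasible. Backward induction gives $h_t\le v_t$ for every feasible $h$, so $(v_t)$ is the unique optimum. Its binding actions are the minimizers in Line 4, and Theorem 1 applies. □

For a fixed model, (6) has $O(\sqrt{\ln(1/\epsilon)})$ variables and constraints. The LP of [18] has $\Theta(\ln^2(1/\epsilon))$, of which $\Theta(\ln(1/\epsilon))$ remain after redundant ones are deleted.

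## 5 Policy Iteration for RMDPs

A tiny gap can make $N_\epsilon$ large even when that gap has little effect on the value. We now give a method whose running time is governed by the nonstationarity that the instance requires.

Write $V^d_t=V^d(g_t)$, $V^*_t=V^*(g_t)$, and $T_t=T_{g_t}$. A rule $d$ is **$\theta$-good from $N$** if $V^d_t\le V^*_t+\theta$ for all $t\ge N$. Let $\tau(\theta)$ be the least $N\ge N_0$ from which some rule is $\theta$-good.

Let $\eta$ be the largest number in $\{2^{-1},2^{-2},\dots\}$ such that $10^5H^2K^3\eta\le\epsilon$, where now $K=\lceil\sqrt{\ln(1/\eta)}\,\rceil$. Then $\eta=\Theta(\epsilon H^{-2}p^{-3/2})$ and $K=O(\sqrt p)$. Set
$$\sigma=\lceil3H\rceil,\quad q=\beta^\sigma\le e^{-3},\quad L=\sigma K,\quad\zeta=700L\eta,\quad J=\lceil\log_6(10L)\rceil.$$

We work on the window of periods $N,\dots,N+L$, and close its Bellman equations by Richardson extrapolation. Define weights $\chi_i$, and an operator $\mathcal E_t$ on sequences $f$ of vectors, by
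$$\prod_{j=1}^K(z-q^j)=z^K-\sum_{i=0}^{K-1}\chi_iz^i,\qquad\mathcal E_tf=s+\sum_{i=0}^{K-1}\chi_i(f_{t+\sigma i}-s).$$
For a vector $z$, let $\mathcal Bz$ be the sequence $f$ on the window with $f_{N+L}=z$ and $f_t=T_tf_{t+1}$. Put $\Gamma z=\mathcal E_N\mathcal Bz$.

To evaluate a rule $d$, let $\hat v_{N+L}$ be the degree-$K$ Taylor polynomial of $V^d$ evaluated at $g_{N+L}$. For $N\le t<N+L$, set
$$\hat v_t=T^d_t\hat v_{t+1},\qquad\hat R_t(x,a)=T^a_t\hat v_{t+1}(x)-\hat v_t(x).$$
For $t\ge N+L$, let $\hat R_t(x,a)$ be the degree-$K$ Taylor polynomial of $R^d_{x,a}$ evaluated at $g_t$.

The improvement step deletes one action permanently. The idea of locating such an action through a large advantage comes from the risk-neutral analyses of Ye [17] and Scherrer [13].

**Algorithm 2** Policy Iteration with Action Elimination

Procedure TAIL($N$), starting with all actions available:

1. If some state has no available action, report failure. Otherwise choose any available rule $d$.
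2. Evaluate $d$. If (7) holds, report success and return $d$ and $\hat v_N$.
3. Compute $f=\mathcal B\Gamma^J\hat v_{N+L}$.
4. Choose $x$ and $N\le t<N+L$ maximizing $T^d_tf_{t+1}(x)-f_t(x)$. Make $d(x)$ unavailable at $x$ and go to Line 1. The operators $T_t$ continue to use all actions.

Main routine:

5. By bisection on $[N_0,\,N_0+\lceil H\ln(2/\eta)\rceil]$, find $N$ such that TAIL($N$) succeeds and either $N=N_0$ or TAIL($N-1$) fails.
6. Run the backward pass of Lemma 2 with the returned rule $d$ and $v_N=\hat v_N+\eta$.

### 5.1 Stopping Condition

A rule is accepted when
$$\hat R_t(x,a)\ge-\zeta\qquad\text{for all }x,\ a,\text{ and }t\ge N.\tag{7}$$
Although (7) involves infinitely many periods, it can be checked quickly.

**Lemma 5.** *Given the Taylor coefficients, condition (7) can be decided with $\tilde O(mnL)$ operations. If it holds, then $d$ is $(\epsilon/6)$-good from $N$.*

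### 5.2 Convergence Analysis

**Lemma 6.** *Suppose $d^\circ$ is $\eta$-good from $N\geq N_0$. Then TAIL($N$) never deletes an action of $d^\circ$, and it succeeds within $m$ rounds.*

**Theorem 3.** *For arbitrary real data, Algorithm 2 returns an $\epsilon$-solution that is stationary from a period $N$ with*
$$\tau(\epsilon/6)\le N\le\tau(\eta).$$
*It uses $O(mn\,\tau(\eta))+\tilde O(m^2n^2H\sqrt p)$ operations, with absolute implied constants.*

*Proof.* At the right endpoint of the interval in Line 5 we have $2g_N\le\eta$, so every rule is $\eta$-good from there. By Lemma 6, TAIL succeeds at that endpoint. Bisection can therefore maintain a successful upper end and a failed lower end, with $N_0-1$ treated as failed.

Lemma 6 also shows that failure occurs only below $\tau(\eta)$. Hence $N\le\tau(\eta)$. Lemma 5 gives $N\ge\tau(\epsilon/6)$.

By (10) in Appendix C, $\|\hat v_N-V^d_N\|\le\eta$. Therefore
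$$V^d_N\le v_N\le V^*_N+\epsilon/6+2\eta\le V^*_N+\epsilon/3,$$
and Lemma 2 applies.

There are $O(\ln(Hp))$ calls to TAIL, each with at most $m$ rounds. In one round, the Taylor coefficients require $K$ linear systems and the convolutions (2). These cost $\tilde O(K(n^3+mn))$ by Appendix B.3. The test and Lines 3–4 cost $\tilde O(mnL)$. Line 6 costs $O(mnN)$. Since $L\le4HK$ and $n\le m$, the bound follows. □

**Remark 2.** Lemma 3 with large $K$ shows that $\tau(\theta)\le\min\{t:g_t\le\delta_\infty/2\}$ for every $\theta>0$. For a fixed model, the nonstationary prefix returned by Algorithm 2 therefore stays bounded as $\epsilon\downarrow0$. For rational data, the proof of Theorem 1(a) also gives $\tau(\eta)\le N_0+\lceil H\sqrt{\Lambda\ln(5H/\eta)}\,\rceil$.

## 6 Conclusion

We showed that discounted RMDPs with exponential utility can be solved in $O(\sqrt{\log(1/\epsilon)})$ iterations, with an explicit polynomial constant for rational data. Some dependence on the data is unavoidable, and action elimination adapts to it for arbitrary real models. Our bounds remain linear in the effective horizon. We leave open whether the exponent $1/2$ in the operation count can be lowered, and whether an exactly optimal policy becomes stationary after a number of periods polynomial in the input length and $H$.

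## A Proofs for Section 2

### A.1 Proof of Lemma 1

Write $f_j=V^d(\beta^jg)$ and $S_j=T_{\beta^jg}$. The hypothesis, together with $R^d_{x,d(x)}=0$, gives $0\le f_j-S_jf_{j+1}\le\rho_j$. Telescoping and the $e$-Lipschitz property yield
$$\|f_0-S_0\cdots S_{i-1}f_i\|\le e\sum_{j<i}\rho_j.$$
Also, $\|S_0\cdots S_{i-1}f_i-V^*(g)\|\le e\|f_i-V^*(\beta^ig)\|\le2e\beta^i$. Let $i\to\infty$. □

### A.2 Proof of Lemma 2

Since $|V^*(g_N)|\ge1/e$, we have $V^d(g_N)\le v_N\le(1+s\epsilon)V^*(g_N)$. Apply $T_{g_0}\cdots T_{g_{N-1}}$ to the right inequality. Monotonicity and positive homogeneity give $v_0\le(1+s\epsilon)V^*(g_0)$. Applying $T^{\pi_0}_{g_0}\cdots T^{\pi_{N-1}}_{g_{N-1}}$ to the left inequality gives $V^\pi(g_0)\le v_0$. □

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Compare the coefficients of $g^k$ in $V^d(g)=T^d_gV^d(\beta g)$. This gives (3) with the action fixed at $d(x)$. That linear system has a unique solution because $\beta^k<1$. By induction, the Taylor coefficients of $V^d$ through degree $K$ are $w_0,\dots,w_K$.

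For $1\le k\le K$, the coefficient of $g^k$ in $R^d_{x,a}$ is therefore the expression in braces in (3) minus $w_k(x)$. It is zero while $a$ survives, and it equals the gap at the stage that removes $a$. This proves the second assertion.

Now let $g\le\delta_K$. If $a$ is removed at a stage $k<K$, then (1) gives $R^d_{x,a}(g)\ge g^k(\delta_K-g)\ge0$. For every other action, the coefficients through degree $K$ are nonnegative, so $R^d_{x,a}(g)\ge-g^{K+1}$.

Lemma 1 with $\rho_j=(\beta^jg)^{K+1}$ gives $V^d(g)\le V^*(g)+eHg^{K+1}$. By (1), $V^d(g)\le u_K(g)\le V^d(g)+2g^{K+1}$. Finally, $eH+2\le5H$. □

### B.2 Proof of Lemma 4

Note that $k\ge1$. Let $\mathcal O=\mathbb Q[[g]]$, and write $[g^k]$ for coefficient extraction. Define a matrix and a row vector by
$$A(g)_{yy'}=e^{sgc(y,d(y))}P^{d(y)}(y,y'),$$
$$\lambda(g)=e^{sgc(x,a)}P^a(x,\cdot)-e^{sgc(x,d(x))}P^{d(x)}(x,\cdot).$$
For $X\in\mathcal O^n$, put $\Phi X(g)=A(g)X(\beta g)$ and $\ell X(g)=\lambda(g)X(\beta g)$. The vector $F=sV^d$ has rational Taylor coefficients, by the linear systems in B.1. It satisfies
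$$F(0)=\mathbf 1,\qquad\Phi F=F,\qquad\ell F=sR^d_{x,a}.$$

For a row $\mu$, let $\Psi\mu(g)=\mu(g/\beta)A(g/\beta)$. Set $\lambda_0(g)=\lambda(g/\beta)$ and $\lambda_{t+1}=\Psi\lambda_t$. Induction on $t$ gives
$$\ell\Phi^tX(g)=(\lambda_tX)(\beta^{t+1}g).\tag{8}$$
In particular, $\lambda_tF\in g^k\mathcal O$ for every $t$.

We will replace $F$ by a vector with small integer coefficients that has the same vanishing property. Iterating $\Phi$ on that vector then recovers $r_k$ as the limit of a short linear recurrence.

**Step 1: The first $n$ rows generate all the others.** Let $\mathcal M$ be the $\mathcal O$-module generated by all $\lambda_t$. Since $\mathcal O$ is a principal ideal domain, $\mathcal M$ is free of rank at most $n$. Thus $\mathcal M/g\mathcal M$ has dimension at most $n$ over $\mathbb Q$.

For $h\in\mathcal O$ we have $\Psi(h\mu)=h(g/\beta)\Psi\mu$. Hence $\Psi$ preserves $\mathcal M$ and $g\mathcal M$, and it induces a linear map on the quotient. By the Cayley–Hamilton theorem, the classes of the $\lambda_t$ satisfy a monic linear recurrence of order at most $n$. The classes of $\lambda_0,\dots,\lambda_{n-1}$ therefore span the quotient. By Nakayama's lemma, these $n$ rows generate $\mathcal M$.

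**Step 2: A small substitute for $F$.** Let $\omega=Q\beta$, a positive integer, and let $\xi=e^{sg/\omega^n}-1$. Then $\mathcal O=\mathbb Q[[\xi]]$ and $\xi\mathcal O=g\mathcal O$. Define the *length* of a polynomial, or of a row of polynomials, as the sum of the absolute values of all its coefficients.

For $t<n$, we have
$$\lambda_t(g)=\lambda(\beta^{-t-1}g)A(\beta^{-t}g)\cdots A(\beta^{-1}g).$$
Each number $\omega^n\beta^{-j}c(y,a')$ with $1\le j\le n$ is a nonnegative integer. Hence $Q^n\lambda_t$ is a row of integer polynomials in the variable $1+\xi$. In that variable, its length is at most $2Q^n$ and its degree is at most
$$\omega^n(1-\beta)\sum_{j=1}^n\beta^{-j}=Q^n-\omega^n<Q^n.$$

Expand these $n$ rows in $\xi$, discard the terms of degree at least $k$, and call the resulting matrix $G$. Because $\sum_{j<k}\binom Ej\le(E+1)^{k-1}$, each row of $G$ has length at most $2Q^{nk}$.

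Write $F=\mathbf 1+\xi Y$ and $GF=\xi^kY'$, with $Y,Y'\in\mathcal O^n$. This shows that the system
$$C\binom{Y}{Y'}=-G\mathbf 1,\qquad C=[\,\xi G\mid-\xi^kI\,],\tag{9}$$
is solvable over $\mathcal O$.

The matrix $C$ has rank $n$. Choose $n$ columns whose determinant $\Delta\neq0$ has the least order of vanishing at $\xi=0$, say $\mu_0$. By Cramer's rule, every column of $C$ is an $\mathcal O$-combination of the chosen ones. So (9) has a solution over $\mathcal O$ supported on those columns. Its nonzero entries have the form $\Delta_j/\Delta$, where $\Delta_j$ is, up to sign, a maximal minor of $[\,C\mid G\mathbf 1\,]$. In particular, $\xi^{\mu_0}$ divides $\Delta_j$.

Each row of this augmented matrix has length at most $4Q^{nk}+1\le Q^{(n+3)k}$. The length of a determinant is at most the product of its row lengths. Thus $\Delta$ and all $\Delta_j$ have length at most
$$B=Q^{n(n+3)k}.$$

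Let $Y^\circ$ be the first block of this solution. Define $X$ as $\xi^{-\mu_0}\Delta\,(\mathbf 1+\xi Y^\circ)$ with the terms of degree at least $k$ discarded. Then:

- the entries of $X$ are integer polynomials in $\xi$ of degree less than $k$ and length at most $2B$;
- $X(0)=\nu\mathbf 1$ for an integer $\nu$ with $0<|\nu|\le B$;
- $GX\in\xi^k\mathcal O^n$.

The last property gives $\lambda_tX\in g^k\mathcal O$ for $t<n$. By Step 1, $\mu X\in g^k\mathcal O$ for every $\mu\in\mathcal M$.

**Step 3: A recurrent sequence converging to $s\nu r_k$.** Put $y_t=[g^k]\ell\Phi^tX$. By (8), $y_t=\beta^{k(t+1)}[g^k](\lambda_tX)$. The functional $\mu\mapsto[g^k](\mu X)$ vanishes on $g\mathcal M$. By Step 1, $(y_t)$ therefore satisfies a monic linear recurrence of order at most $n$.

The vector $X$ is an entire function of $g$, and
$$\Phi^tX(g)(y)=\mathbb E^d_y\Big[\exp\Big(sg\sum_{i<t}\beta^ic(x_i,a_i)\Big)X(\beta^tg)(x_t)\Big].$$
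This converges to $\nu F(g)(y)$ uniformly on compact subsets of $\mathbb C$. Hence $y_t\to s\nu r_k$.

Now let $t<2n$ and $D=Q^{2n}\omega^n$. The function
$$Q^{2n}\ell\Phi^tX(g)=Q^{2n}\lambda(g)A(\beta g)\cdots A(\beta^tg)X(\beta^{t+1}g)$$
is an integer polynomial in $e^{sg/D}-1$. It vanishes to order at least $k$, so its coefficient of $g^k$ is an integer multiple of $D^{-k}$. Define $z_t=Q^{2n}D^ky_t$ for all $t\ge0$. Then $z_0,\dots,z_{2n-1}$ are integers, and $Q^{2n}D^k\le Q^{5nk}$.

On the disk $|g|\le1$ we have $|\xi|<2$, so $\|X\|\le2^kB$. Cauchy's estimate gives $|y_t|\le2e\cdot2^kB\le Q^{4k}B$. Therefore
$$|z_t|\le U:=Q^{(n^2+8n+4)k}.$$

**Step 4: The limit is not too small.** We recover the limit from the initial terms, as in Shanks' transformation [14]. Let $j\le n$ be the least order of a monic recurrence satisfied by $(z_t)_{t\ge0}$. The limit $z_\infty$ is nonzero, so $j\ge1$.

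The first $j$ shifts of the sequence are linearly independent, and any combination of them is determined by its first $j$ terms. Hence the matrix $(z_{i+l})_{0\le i,l<j}$ is nonsingular. Cramer's rule gives an integer polynomial $h(\theta)=\sum_{i=0}^jh_i\theta^i$ of degree $j$ with
$$|h_i|\le n!\,U^n,\qquad\sum_ih_iz_{t+i}=0\quad\text{for all }t\ge0.$$

Letting $t\to\infty$ shows that $h(1)=0$. Write $h=(\theta-1)\tilde h$, where $\tilde h$ has integer coefficients. The sum $\sum_i\tilde h_iz_{t+i}$ does not depend on $t$. It is an integer, as seen at $t=0$. It is nonzero by the minimality of $j$. Its limit is $h'(1)z_\infty$. Consequently,
$$|z_\infty|\ge\frac1{|h'(1)|}\ge\frac1{n^2n!\,U^n}\ge Q^{-n(n+2)}U^{-n}.$$

Since $|z_\infty|=Q^{2n}D^k|\nu r_k|\le Q^{5nk}B|r_k|$, we conclude that
$$|r_k|\ge Q^{-(n^3+10n^2+14n)k}\ge Q^{-(n+4)^3k}.\qquad\square$$

### B.3 Complexity Bounds in Theorem 1

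We use three published facts.

1. Howard's policy iteration solves an MDP with discount factor at most $\beta$ in $O(mH\ln(2H))$ iterations [13].
2. Two polynomials of degree $K$ can be multiplied, and one can be evaluated at $K$ points, with $K\log^{O(1)}K$ arithmetic operations [16].
3. Rational arithmetic on $b$-bit numbers, and evaluation of $\exp$ to $b$ bits on a bounded interval, take $b\log^{O(1)}b$ bit operations [3].

**Operations.** Put $\bar K=\lceil\sqrt p\rceil$. By the first fact, each problem (3) costs $\tilde O(mH(n^3+mn))$.

For each pair $(x,a)$, equation (2) convolves a known sequence with one that is revealed term by term. We use relaxed multiplication [15], simultaneously for all pairs. Process the first half of the stages recursively, add their contribution to the second half with one polynomial product per pair, and then process the second half recursively. There are $O(\log\bar K)$ levels, each costing $\tilde O(m\bar K)$.

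Thus Line 1 costs $\tilde O(m^2n^2H\bar K)$. The remaining lines cost $O(m\bar K+mnN_\epsilon)$.

**Bits.** Fix a rational instance, use tolerance $\epsilon/2$, and run Line 1 exactly. Let $P_d$ be the transition matrix of a rule $d$ with $d(x)\in\mathcal A_{\bar K}(x)$. By (2)–(3), the integer matrix $Q^{k+1}(I-\beta^kP_d)$ maps $k!\,w_k$ to a vector whose entries are integer combinations of the entries of $j!\,w_j$, $j<k$. Its determinant has $O(k)$ bits.

Hence $w_0,\dots,w_{\bar K}$ have a common denominator with $O(\bar K^2)=O(p)$ bits. The same size bound holds for their numerators, for the partial sums in (2), and for the values of intermediate policies in (3). After denominators are cleared, each polynomial product reduces to an integer product by Kronecker substitution [16]. Line 1 therefore costs $\tilde O(\bar Kp)$ bit operations.

In (4), replace each exponential by a rational lower bound within a factor of two. This adds $O(1)$ periods, so $N=O(\sqrt p)$.

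In Lines 3–4, round $v_N$ and every $T^a_{g_t}v_{t+1}(x)$ upward, with error at most $\epsilon e^{-2g_0}/(2N+2)$. Upward rounding preserves $V^\pi(g_0)\le v_0$. Compositions of the operators are $e^{g_0}$-Lipschitz, so the added error is at most $\epsilon e^{-g_0}/2\le\epsilon|V^*(g_0)|/2$. Each of the $O(\sqrt p)$ periods costs $\tilde O(p)$ bit operations. This proves (c). □

### B.4 Proof of Theorem 2

Let $\mathcal S=\{0,1\}$, $\kappa=(1-\beta)/2$, and $0<\delta<1/2$. In state $x$ there are two actions:

- the *risky* action costs $\kappa x$ and moves to a uniformly random state;
- the *safe* action costs $\kappa x+\kappa\beta(\tfrac12+s\delta)$ and moves to state $0$.

Put $h_t=\kappa\beta g_t$. Since $V^*(g)(1)=e^{sg\kappa}V^*(g)(0)$, the ratio of the risky to the safe action value in period $t$ is $e^{\psi_t}$, where
$$\psi_t=\ln\cosh(h_t/2)-\delta h_t.$$
For $0\le h\le1$, we have $h^2/9\le\ln\cosh(h/2)\le h^2/8$.

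Given $N\ge\max\{N_0,1\}$, choose $\delta$ to be a power of two in $[h_N/32,h_N/16]$. Then $\ln Q=O(N)$. Let $t'$ be the first period with $h_{t'}\le h_N/8$, so that $h_{t'}>\beta h_N/8$. Then
$$\psi_N\ge h_N^2/21,\qquad\psi_{t'}\le-\beta h_N^2/512.$$
The optimal actions in periods $N$ and $t'$ thus differ.

A policy that is stationary from $N$ takes the wrong action in state $0$ at some $t\in\{N,t'\}$. Since $|\psi_t|\le1$ and $|V^*(g_t)|\ge1/e$, that action satisfies
$$T^a_{g_t}V^*(g_{t+1})(0)-V^*(g_t)(0)\ge|\psi_t|/(2e).$$

Telescoping expresses $V^\pi(g_0)-V^*(g_0)$ as the expected sum, over all periods, of such nonnegative differences. Each is weighted by $\exp(sg_0\sum_{i<t}\beta^ic(x_i,a_i))\ge e^{-g_0}$. Under every policy, state $0$ has probability at least $1/2$ in each period $t\ge1$. The relative loss is therefore at least $C_0\beta^{2N}$, where $C_0>0$ depends only on $\beta$ and $\gamma$. Take the largest $N$ with $C_0\beta^{2N}>\epsilon$. □

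## C Proofs for Section 5

For $t\ge N+L$, we have $g_t\le e^{-3K}$, so the truncation error (1) is at most $e^{-3K(K+1)}\le\eta/20$. The $e$-Lipschitz property and the inequality $e(e+1)<20$ then give
$$\|\hat v_t-V^d_t\|\le\eta\quad(N\le t\le N+L),\qquad|\hat R_t(x,a)-R^d_{x,a}(g_t)|\le\eta\quad(t\ge N).\tag{10}$$

### C.1 Proof of Lemma 5

Suppose (7) holds. By (10), the residuals are at least $-2\zeta$ in all periods $t\ge N$. Apply Lemma 1 at any such $g_t$ with $\rho_j=2\min\{\zeta,\beta^j\}$. Since $e^2\eta\le\zeta\le1$,
$$\sum_j\min\{\zeta,\beta^j\}\le H\zeta\big(\ln(1/\zeta)+2\big)\le H\zeta K^2.$$
Using $\zeta\le2800HK\eta$, we obtain $V^d_t-V^*_t\le16000H^2K^3\eta\le\epsilon/6$.

It remains to bound the cost of the test. The periods $t<N+L$ are checked directly in $O(mnL)$ operations. For the later periods and a fixed pair $(x,a)$, we must decide whether $\varphi(g_t)\ge0$ for all $t\ge N+L$. Here $\varphi(g)=\sum_{i\le K}\varphi_ig^i$ is a known polynomial with $\varphi_0=\zeta>0$.

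Call $\kappa>0$ a *breakpoint* if the index maximizing $|\varphi_i|g^i$ changes at $g=\kappa$. There are at most $K$ breakpoints. They are found in $O(K)$ operations from the upper convex hull of the points $(i,\ln|\varphi_i|)$ with $\varphi_i\neq0$.

If $[g/4,4g]$ contains no breakpoint and $i$ is the maximizing index there, then $|\varphi_l|g^l\le4^{-|l-i|}|\varphi_i|g^i$ for all $l$. The other terms sum to at most $\frac23|\varphi_i|g^i$, so $\varphi(g)\ne0$. Thus every positive root is within a factor of four of a breakpoint.

If $\varphi(g_t)<0$ for some $t\ge N+L$, there is a last such $t$, because $\varphi(0)>0$. The interval $[g_{t+1},g_t]$ then contains a root, so $\kappa/4\le g_t\le4\kappa/\beta$ for some breakpoint $\kappa$.

Each breakpoint gives $O(H)$ such periods. Only periods with $2g_t>\zeta$ can violate the test, so bisection locates the first candidate for each breakpoint in $O(\ln(Hp))$ operations. Fast multipoint evaluation at all $O(HK)$ candidates costs $\tilde O(HK)$ for each pair $(x,a)$. □

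### C.2 Proof of Lemma 6

**Step 1: Extrapolation is stable and accurate.** Since $q\le e^{-3}$,
$$\sum_i|\chi_i|=\prod_{j=1}^K(1+q^j)-1<\frac1{18}.$$
Define $\mathcal B^d$ and $\Gamma^d$ like $\mathcal B$ and $\Gamma$, with $T^d_t$ in place of $T_t$. Both $\Gamma$ and $\Gamma^d$ are contractions with modulus at most $e/18<1/6$.

Let $w^d_k$ be the Taylor coefficients of $V^d$. For any rule $d$ and any $t\ge N_0$,
$$\|V^d_{t+L}-\mathcal E_tV^d\|=\Big\|\sum_{k>K}w^d_kg_t^k\prod_{j=1}^K(q^k-q^j)\Big\|\le q^{K(K+1)/2}\le\eta.\tag{11}$$

Put $z^*=V^*_{N+L}$ and $z^d=V^d_{N+L}$. Inequality (11) gives $\|\Gamma^dz^d-z^d\|\le\eta$. Applied to $d^\circ$, whose values are within $\eta$ of $V^*$, it also gives $\|\Gamma z^*-z^*\|\le3\eta$.

**Step 2: A rejected rule has a large advantage.** Call $T^d_tV^*_{t+1}(x)-V^*_t(x)\geq0$ the *advantage* of $d$ at $(t,x)$. Let $\alpha$ be its maximum over all $x$ and $N\le t<N+L$.

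Telescoping gives $\|\mathcal B^dz^*-V^*\|\le eL\alpha$ on the window. Hence $\|\Gamma^dz^*-z^*\|\le3\eta+L\alpha/6$. Because $\Gamma^d$ is a contraction,
$$\|z^d-z^*\|\le\tfrac65\big(4\eta+L\alpha/6\big)\le5\eta+L\alpha/5.\tag{12}$$
On the window it follows that
$$\|V^d_t-V^*_t\|\le e\|z^d-z^*\|+eL\alpha\le14\eta+4L\alpha.$$

Let $D_t=V^d_t-V^{d^\circ}_t$. Then $\|D_t\|\le15\eta+4L\alpha$ on the window. By (11),
$$\|D_{t+L}\|\le2\eta+\tfrac1{18}\max_{i<K}\|D_{t+\sigma i}\|,$$
so induction extends this bound to every $t\ge N$. Thus $d$ is $(16\eta+4L\alpha)$-good from $N$.

By monotonicity, $T^a_tV^d_{t+1}\ge V^*_t$. Therefore $R^d_{x,a}(g_t)\ge-(16\eta+4L\alpha)$ for all $t\ge N$. If (7) fails, then (10) forces $17\eta+4L\alpha>700L\eta$, and so $\alpha>170\eta$.

**Step 3: The deleted action is not used by $d^\circ$.** By (10), (12), and $6^J\ge10L\ge30$,
$$\|\Gamma^J\hat v_{N+L}-z^*\|\le6^{-J}\big(6\eta+L\alpha/5\big)+\tfrac65\cdot3\eta\le\alpha/50+4\eta.$$
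Each quantity compared in Line 4 therefore differs from the corresponding advantage by at most
$$e(e+1)(\alpha/50+4\eta)\le\alpha/4+41\eta.$$
The selected pair $(t,x)$ thus has advantage at least $\alpha/2-82\eta>\eta$.

On the other hand,
$$T^{d^\circ}_tV^*_{t+1}-V^*_t\le V^{d^\circ}_t-V^*_t\le\eta.$$
Hence $d(x)\ne d^\circ(x)$, and no state ever loses its last action. Every unsuccessful round deletes one action, so TAIL($N$) succeeds within $m$ rounds. □
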